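\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}[remark]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rpartial}{\widehat\partial}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Descend}{\mathsf{Descend}}

\title{Convex Complexity Bounds for a Restarted Inertial Method\\
on Tame Families of Non-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that inertia accelerates non-convex optimization, globally and non-asymptotically, when the objective ranges over a tame family. Fix a semi-algebraic family of functions on $\R^N$. Consider a member that is bounded below and has an $L$-Lipschitz gradient, or is merely $L$-semi-concave. From any starting point with optimality gap $\Delta$, a deterministic inertial method with nested restarts finds an $\eps$-stationary point using $C(1+\sqrt{L\Delta}/\eps)$ gradients and a logarithmic factor more function values. The constant $C$ is not explicit. It depends on the family, hence on $N$, and on nothing else. This order is the optimal dimension-free one for convex functions; for general smooth functions it is $L\Delta/\eps^2$. We also obtain the convex orders $\sqrt{LR/\eps}$ for a sublevel set of diameter $R$, and $\sqrt{L/\mu}$ per halving of the gradient under the Polyak--{\L}ojasiewicz inequality with constant $\mu$. Up to polylogarithmic factors, the bounds hold in every o-minimal structure, and the first and the last extend to definable families of problems in the class of iPiano and of feasibility problems, without prox-regularity. The key is that every member of a semi-algebraic family admits uniformly Lipschitz descent fields on balls, away from a bounded number of levels.
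\end{abstract}

\noindent{\footnotesize\textbf{\textit{Keywords ---}} \textit{inertial methods, acceleration, non-convex optimization, o-minimal structures, Lipschitz selection, Moreau envelope, averaged projections}}

\noindent{\footnotesize\textbf{\textit{AMS (2020) ---}} \textbf{90C26, 90C60, 65K05, 03C64}}

\section{Introduction}

Inertia is added to a descent method to make it faster. In non-convex optimization, the theory rarely shows this gain. Ochs \cite{Ochs18} proved local convergence of the Heavy-ball method \cite{Polyak64} and of iPiano \cite{OCBP14} under the Kurdyka--{\L}ojasiewicz (KL) property. By applying them to Moreau envelopes of prox-regular functions, he obtained inertial proximal and projection methods. Several of these are far faster than their non-inertial versions in his experiment, yet the rates that he proves are of the same type with and without inertia.

The experiment in \cite{Ochs18} illustrates what is missing. The task is to find a matrix of low rank that solves a linear system. For each system, the KL property yields an asymptotic rate, but the constants in this rate, and the time at which it sets in, depend on the data. One would like a bound that holds from the first iteration and for all data, however ill-conditioned, and in which inertia makes a difference. The structure that we use for this purpose is that all instances of a given size form a \emph{single} semi-algebraic family.

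For convex functions with an $L$-Lipschitz gradient, such bounds are classical. A point with gradient norm at most $\eps$ can be found with $O(\sqrt{L\Delta}/\eps)$ gradients, where $\Delta$ is the initial optimality gap, or with $O(\sqrt{LR/\eps})$ gradients, where $R$ is the initial distance to a minimizer. Under $\mu$-strong convexity, $O(\sqrt{L/\mu})$ gradients halve the error. These orders are optimal among dimension-free bounds \cite{CDHS21,KF21,NGGD21,Nesterov04}. Without convexity, the optimal dimension-free order is $L\Delta/\eps^2$ \cite{CDHS20}, and it is $L/\mu$ per halving under the Polyak--{\L}ojasiewicz (PL) inequality \cite{YFL23}. Both are attained by gradient descent. Lipschitz second or third derivatives allow the orders $\eps^{-7/4}$ and $\eps^{-5/3}$, up to logarithms \cite{CDHS17,Zhou26}, but Moreau envelopes are in general not this smooth. In dimension two, the order $1/\eps$ is attained by a trapping method \cite{HZ23}.

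Convex orders are known for non-convex functions in two further situations. The first is local. Near a minimizer of a sufficiently smooth PL function, the Heavy-ball method \cite{KW24} and Nesterov's method \cite{FY26} have accelerated asymptotic rates, and so do Chebyshev-accelerated alternating projections near a clean intersection of manifolds \cite{ZC26}. In the second, the negative gradient is assumed to point towards a fixed minimizer \cite{HSS20,Hermant26}.

Tame geometry enters optimization mostly through the KL inequality \cite{Kurdyka98,ABS13}, which provides a direction of descent at each point. A method that remembers its past directions needs more: the direction has to vary in a Lipschitz manner. Related regularity is provided by Lipschitz stratifications and triangulations \cite{NV16,Valette05}; the former were recently applied to the subgradient method \cite{LS25}. We obtain the required fields by a different route, from the finiteness principle of Fefferman and Shvartsman \cite{FS18}.

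\paragraph{Contribution.}
Fix a family of functions on $\R^N$ that is semi-algebraic or, more generally, definable in a polynomially bounded o-minimal structure. Let $h$ be a member that is bounded below and $L$-semi-concave; a function with an $L$-Lipschitz gradient is an example. We give a restarted inertial method, which does not know the family, that needs
\begin{itemize}
\item $C(1+\sqrt{L\Delta}/\eps)$ gradients to find an $\eps$-stationary point from \emph{any} starting point (Theorem~\ref{thm:main});
\item $C(1+\sqrt{LR/\eps})$ gradients, if a bound $R$ on the diameter of the initial sublevel set is given (Theorem~\ref{thm:diam});
\item $C\sqrt{L/\mu}$ gradients to halve the gradient norm, if the PL inequality holds on a ball of radius $100\sqrt{\Delta/\mu}$ around the starting point (Theorem~\ref{thm:PL}).
\end{itemize}
The number of function values is larger by a logarithmic factor. The constant $C$ is \emph{the same for all members of the family}. To our knowledge, no improvement of the orders $L\Delta/\eps^2$ and $L/\mu$ was known for general semi-algebraic families. At the price of polylogarithmic factors, the three bounds hold in every o-minimal structure, and the first and the third carry over to definable families of
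\begin{itemize}
\item problems $\min f+g$ of the class of iPiano, where $f$ has a Lipschitz gradient and $g$ is only lower semi-continuous (Proposition~\ref{prop:composite});
\item feasibility problems for closed sets that need not be prox-regular; here the third bound holds near a point of transversal intersection (Proposition~\ref{prop:feas}).
\end{itemize}

The results have three limitations. The constant $C$ depends on the family, in particular on the dimension, and we do not estimate it. The method uses a line search and nested restarts, so we prove nothing new about the convergence of iPiano with constant parameters. Finally, we do not claim that the bounds are optimal among all algorithms on a fixed family.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects definitions and the results that we cite. Section~\ref{sec:abstract} constructs the \emph{Lipschitz descent fields} and deduces that an abstract inertial sequence can stall only near a bounded number of levels. Section~\ref{sec:method} presents the method, which crosses these levels recursively, and proves the \emph{complexity bounds}. Section~\ref{sec:prox} transfers them to \emph{proximal and projection methods}.

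\section{Preliminaries}\label{sec:prelim}

We denote by $|\cdot|$ the Euclidean norm of $\R^N$ and by $B_R(z)$ the closed ball of radius $R$ around $z$. The Fr\'echet subdifferential is denoted by $\rpartial$ \cite{RW98}. For $h\colon\R^N\to\R$, the elements of $\partial^+h(x):=-\rpartial(-h)(x)$ are called \emph{supergradients}. They are the vectors $w$ with $h(y)\le h(x)+\scal w{y-x}+o(|y-x|)$. If a curve $x(\cdot)$ and the function $h\circ x$ are both differentiable at $s$, then this inequality, used on both sides of $s$, gives
\begin{equation}\label{eq:chain}
(h\circ x)'(s)=\scal w{x'(s)}\qquad\text{for all }w\in\partial^+h(x(s)).
\end{equation}

\begin{definition}[semi-concavity]
Let $L>0$. A function $h\colon\R^N\to\R$ is \emph{$L$-semi-concave} if $\frac L2|\cdot|^2-h$ is convex.
\end{definition}

Such a function is continuous, has a supergradient at every point, and satisfies
\begin{equation}\label{eq:upper}
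h(y)\le h(x)+\scal w{y-x}+\tfrac L2|y-x|^2\qquad\text{for all }x,y\in\R^N,\ w\in\partial^+h(x).
\end{equation}
Our algorithms access the values of $h$ and an arbitrary fixed selection $w_h(x)\in\partial^+h(x)$. For brevity, we call $w_h(x)$ the \emph{gradient}; it equals $\nabla h(x)$ wherever $h$ is differentiable. A point $x$ is \emph{$\eps$-stationary} if $|w_h(x)|\le\eps$.

Let $w=w_h(x)$. A \emph{gradient step} from $x$ is any point $x^+$ with $|x^+-(x-w/L)|\le|w|/(2L)$. From \eqref{eq:upper} we get
\begin{equation}\label{eq:step}
h(x^+)\le h(x)-\frac{|w|^2}{4L}\qquad\text{and}\qquad \inf h\le h(x-w/L)\le h(x)-\frac{|w|^2}{2L}.
\end{equation}

Throughout, we fix an o-minimal structure on the real field \cite{Dries98}, and \emph{definable} refers to this structure. It is \emph{polynomially bounded} if every definable function $\R\to\R$ grows at most polynomially at infinity. The semi-algebraic sets and the globally subanalytic sets are examples. To treat all structures at once, we set, for $t\ge0$,
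\begin{equation}\label{eq:ell}
\ell(t):=\begin{cases}1&\text{if the structure is polynomially bounded,}\\ \log(e+t)&\text{otherwise.}\end{cases}
\end{equation}
The function $\ell\ge1$ is non-decreasing, and $\ell(ct)\le c\,\ell(t)$ for $c\ge1$.

\begin{definition}[definable family]
A family $(h_p)_{p\in P}$ of functions $\R^N\to\R\cup\{+\infty\}$ is \emph{definable} (or \emph{tame}) if $P$ and $\{(p,x,t):p\in P,\ h_p(x)=t\}$ are definable subsets of Euclidean spaces. Families of functions with domains that depend on $p$ are treated in the same way. Before Section~\ref{sec:prox}, all functions are real-valued.
\end{definition}

\begin{example}
Fix the sizes of a model and regard all of its data as the parameter $p$. Least squares problems with an $\ell_0$-penalty or a rank constraint, and support vector machines with the squared hinge loss, then form semi-algebraic families. The logistic loss and the regularizer $\log(1+t^2)$ lead to families that are definable in the real exponential field, which is o-minimal but not polynomially bounded.
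\end{example}

We use the following standard facts \cite{Dries98}. A set described by a first-order formula in definable data is definable. A definable set-valued map with non-empty values has a definable selection (\emph{definable choice}). For a definable family of functions of one variable, there is a number $K$ such that the domain of each member splits into at most $K$ points and open intervals, on each of which the member is $C^1$ and monotone (\emph{uniform monotonicity}). We also need two deeper results.

\begin{theorem}[preparation theorem, \cite{DS02}]\label{thm:prep}
Let the structure be polynomially bounded and let $u\colon\R^k\times\R\to\R$ be definable. Then $\R^k\times\R$ is covered by finitely many definable sets, on each of which
\[
u(q,t)=c(q)\,|t-\xi(q)|^{\rho}\,U(q,t),\qquad \tfrac12\le U\le\tfrac32,
\]
for some $\rho\in\R$ and definable functions $c,\xi,U$.
\end{theorem}

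\begin{theorem}[finiteness principle, {\cite[Theorem 1.1]{FS18}}]\label{thm:FS}
Let $X$ be a metric space, let $\lambda>0$, and let $\Gamma$ assign to each $x\in X$ a non-empty compact convex set $\Gamma(x)\subset\R^N$. Suppose that the restriction of $\Gamma$ to every set of at most $2^N$ points has a $\lambda$-Lipschitz selection. Then $\Gamma$ has a $\gamma_N\lambda$-Lipschitz selection, where $\gamma_N$ depends only on $N$.
\end{theorem}

\section{Abstract Result for Definable Families}\label{sec:abstract}

Let $G$ be smooth and convex with a minimizer $x^*$. The field $V(x)=x-x^*$ is $1$-Lipschitz and satisfies $\scal{\nabla G(x)}{V(x)}\ge G(x)-\min G$. Thus $-V$ is a descent field that degenerates only at the level $\min G$. In this section we show that the members of a definable family have similar fields, with a bounded number of exceptional levels in place of one. We then draw the consequence for inertial sequences.

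\subsection{Lipschitz Descent Fields}

We begin with a derivative estimate of a type that is familiar in o-minimal geometry.

\begin{lemma}\label{lem:deriv}
For every definable family of functions $u\colon D\to\R$, $D\subset\R$, there is $K_0\ge1$ with the following property. For each member $u$ and each $r>0$, there is a set $\Sigma\subset\R$ of at most $K_0$ points such that, if $|u|\le A$ on $D$, $s\in D$ and $0<d\le\dist(s,\Sigma)$, then $s$ is interior to $D$, $u$ is differentiable at $s$, and
\[
|u'(s)|\le\frac{4A}d\,,\qquad |u'(s)|\le\frac{K_0\,\ell(A/r)}d\,\big(|u(s)|+r\big).
\]
\end{lemma}

\begin{proof}
We regard $r$ as a further parameter. By uniform monotonicity, there is a set $\Sigma$ of bounded cardinality that contains the boundary of $D$ and such that, on each component of $D\setminus\Sigma$, the function $u$ is $C^1$ and both $u'$ and $u'/(|u|+r)$ are monotone. The interval $]s-d,s+d[$ lies in one component. If a function $\phi$ has a monotone derivative on this interval, then $\phi'(s)$ lies between the difference quotients over $[s-d/2,s]$ and $[s,s+d/2]$. Hence
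\begin{equation}\label{eq:quot}
|\phi'(s)|\le\frac2d\,\max_\pm|\phi(s\pm d/2)-\phi(s)|.
\end{equation}
The choice $\phi=u$ gives the first estimate. The function $\phi=\operatorname{sign}(u)\log(1+|u|/r)$ satisfies $\phi'=u'/(|u|+r)$ and $|\phi|\le\log(1+A/r)$. This gives the second estimate if the structure is not polynomially bounded.

If it is polynomially bounded, extend the family by zero and apply Theorem~\ref{thm:prep}. Add to $\Sigma$ the points $\xi(q)$ and the boundary points of the fibers of the covering sets; their number is bounded. On $]s-d,s+d[$ we then have $u(t)=c|t-\xi|^\rho U(t)$, where $|s-\xi|\ge d$ and $\rho$ belongs to a finite set that depends only on the family. Therefore $|u(s\pm d/2)|\le3\cdot2^{|\rho|}|u(s)|$, and \eqref{eq:quot} yields $|u'(s)|\le K_0|u(s)|/d$.
\end{proof}

\begin{theorem}[Lipschitz descent fields]\label{thm:field}
For every definable family $\mathcal G$ of functions $\R^N\to\R$, there is $K\ge1$ with the following property. Let $G\in\mathcal G$, let $B$ be a closed ball of radius $R>0$, and let $d,r>0$. Then there is a set $\Sigma\subset\R$ of at most $K$ points such that, for every $s$ with $\dist(s,\Sigma)\ge d$, the slab
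\[
X_s:=\{x\in B:|G(x)-s|\le d/8\}
\]
carries a map $V\colon X_s\to\R^N$ that satisfies, for all $x,y\in X_s$ and $w\in\partial^+G(x)$,
\begin{equation}\label{eq:field}
\scal w{V(x)}\ge d,\qquad|V(x)|\le KR,\qquad|V(x)-V(y)|\le K\ell(R/r)\,\big(|x-y|+r\big).
\end{equation}
\end{theorem}

\begin{proof}
Write $G=G_p$, $B=B_R(z)$ and $m=2^N$. We introduce a further parameter $\lambda>0$ and set $q=(p,z,R,d,r,\lambda)$. Call a tuple $(x_1,\dots,x_m)\in X_s^m$ \emph{solvable} if there are $V_1,\dots,V_m\in\R^N$ such that, for all $i,j$ and all $w\in\partial^+G(x_i)$,
\begin{equation}\label{eq:finite}
\scal w{V_i}\ge d,\qquad|V_i|\le8\sqrt N R,\qquad|V_i-V_j|\le\lambda\big(|x_i-x_j|+r\big).
\end{equation}
Let $D_q$ be the set of levels $s$ for which some tuple in $X_s^m$ is not solvable. Solvability is a first-order condition. By definable choice, we can therefore select for each $s\in D_q$ a tuple $(x_1(s),\dots,x_m(s))\in X_s^m$ that is not solvable and depends definably on $(q,s)$.

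We apply Lemma~\ref{lem:deriv} to the following finitely many definable families of functions on $D_q$:
\begin{itemize}
\item the functions $G(x_i(s))-s$, with $A=d/8$;
\item the coordinates of $x_i(s)-z$, with $A=R$;
\item the coordinates of $x_i(s)-x_j(s)$, with $A=2R$.
\end{itemize}
Let $K_0$ be a common constant for these families, and let $\Sigma$ be the union of the exceptional sets. Neither $K_0$ nor the bound on the cardinality of $\Sigma$ depends on $q$. In particular, they do not depend on $\lambda$, and we may now fix $\lambda:=4\sqrt NK_0\,\ell(R/r)$.

Let $\dist(s,\Sigma)\ge d$. We claim that $s\notin D_q$. Otherwise, put $V_i:=2d\,x_i'(s)$. The first family gives $(G\circ x_i)'(s)\ge\frac12$, so $\scal w{V_i}\ge d$ for all $w\in\partial^+G(x_i(s))$ by \eqref{eq:chain}. The second family gives $|V_i|\le8\sqrt NR$. The third family bounds each coordinate of $V_i-V_j$ in absolute value by $2K_0\,\ell(2R/r)(|x_i(s)-x_j(s)|+r)$. Thus \eqref{eq:finite} holds and the selected tuple is solvable, a contradiction.

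Hence all tuples in $X_s^m$ are solvable. Equip $X_s$ with the metric that equals $|x-y|+r$ for $x\ne y$, and let
\[
\Gamma(x):=\{V\in\R^N:|V|\le8\sqrt NR,\ \scal wV\ge d\text{ for all }w\in\partial^+G(x)\}.
\]
These sets are compact and convex. Every non-empty set of at most $m$ points can be listed, with repetitions, as a tuple. So the sets $\Gamma(x)$ are non-empty and the hypothesis of Theorem~\ref{thm:FS} holds. A $\gamma_N\lambda$-Lipschitz selection of $\Gamma$ satisfies \eqref{eq:field} for a suitable $K$.
\end{proof}

\begin{remark}
In a polynomially bounded structure, the same proof works with $r=0$, and $V$ is then $K$-Lipschitz. No smoothness of $G$ is used. The device of selecting a worst point on each level and differentiating along the resulting curve goes back to the proof of the KL inequality in \cite{Kurdyka98}. Here it is applied to $2^N$ points at once.
\end{remark}

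\subsection{Where an Inertial Sequence Can Stall}

Consider a ball that starts at rest and rolls without friction. Its momentum is minus the sum of the gradients that it has met, and its kinetic energy equals the height that it has lost. The following conditions describe a discrete ball that has lost a height of at most $\eta$. Fix $a\ge1$, $L,\eta>0$ and $s\in\R$, and consider points $y^0,\dots,y^{n-1}$ with supergradients $w^k\in\partial^+G(y^k)$.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $|G(y^k)-s|\le\eta$ for $0\le k<n$.
\item\label{H2} $|w^0+\dots+w^k|\le a\sqrt{L\eta}$ for $0\le k<n$.
\item\label{H3} $|y^k-y^{k-1}|\le a\sqrt{\eta/L}$ for $1\le k<n$.
\end{enumerate}

\begin{theorem}[stalling levels]\label{thm:stall}
For every definable family $\mathcal G$ and every $a\ge1$, there is $K'\ge1$ with the following property. Let $G\in\mathcal G$, let $B$ be a closed ball of radius $R>0$, let $L,\eta>0$, and set $T:=R\sqrt{L/\eta}$. Then there is a set $\Sigma\subset\R$ of at most $K'$ points such that, whenever a sequence in $B$ of length $n\ge T$ satisfies \ref{H1}--\ref{H3} at a level $s$,
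\[
\dist(s,\Sigma)<K'\ell(T)\,\eta.
\]
\end{theorem}

\begin{proof}
Let $K':=8a^2K$, and take $\Sigma$ from Theorem~\ref{thm:field} with $r=\sqrt{\eta/L}$ and $d=K'\ell(T)\eta$. Then $R/r=T$ and $\eta\le d/8$. Suppose that $\dist(s,\Sigma)\ge d$. By \ref{H1}, all $y^k$ lie in $X_s$. With $\sigma^k:=w^0+\dots+w^k$, summation by parts gives
\[
nd\le\sum_{k=0}^{n-1}\scal{w^k}{V(y^k)}
=\scal{\sigma^{n-1}}{V(y^{n-1})}-\sum_{k=1}^{n-1}\scal{\sigma^{k-1}}{V(y^k)-V(y^{k-1})}.
\]
By \ref{H2}, \ref{H3} and \eqref{eq:field}, the right-hand side is at most
\[
a\sqrt{L\eta}\,\Big(KR+nK\ell(T)(a+1)\sqrt{\eta/L}\Big)
=aK\eta\,\big(T+n(a+1)\ell(T)\big)\le3a^2K\ell(T)\,\eta\,n.
\]
This is smaller than $nd$, a contradiction.
\end{proof}

\begin{remark}
Pairing the momentum with a vector field is the virial argument of classical mechanics. Palamodov \cite{Palamodov95} used it, with a field obtained from resolution of singularities, to prove instability of equilibria of analytic potentials.
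\end{remark}

\section{Global and Local Complexity of a Restarted Inertial Method}\label{sec:method}

In this section, $\mathcal H$ is a definable family of functions $\R^N\to\R$. The letter $C$ denotes constants that depend only on $\mathcal H$ and may change from line to line. We apply Section~\ref{sec:abstract} to the larger definable family
\[
\mathcal G:=\{h+c|\cdot|^2+\scal b\cdot+c':h\in\mathcal H,\ b\in\R^N,\ c,c'\in\R\}.
\]
The gradient of such a function is $w_h$ plus the gradient of the added quadratic.

\subsection{One Inertial Run}

Without convexity, a discrete inertial step can create energy. Algorithm~\ref{alg:run} controls this by using bisection to choose the point at which the gradient is evaluated. A similar search is used for quasar-convex functions in \cite{HSS20}; see also \cite{NGGD21}.

\begin{algorithm}[$\Run(G,L,x,n)$]\label{alg:run}\
\begin{itemize}
\item \textbf{Input:} An $L$-semi-concave function $G$, a point $x$, and an integer $n\ge1$.
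\item \textbf{Initialization:} $x^0=x$ and $v^0=0$.
\item \textbf{Iterations} ($k=0,\dots,n-1$): Let $z_0=x^k$. For $t\in\,]0,1]$, let $z_t$ denote a point with $|z_t-(x^k+tv^k)|\le|v^k|/(4n^2)$.
\begin{enumerate}
\item Set $m_k=\max\{0,G(z_0)-G(z_1)\}$ and $\psi(t)=G(z_t)+tm_k$.
\item Start from $[t_-,t_+]=[0,1]$ and repeat $\lceil\log_2n\rceil$ times: for the midpoint $t$, set $t_+=t$ if $\psi(t)\ge\psi(t_-)$, and set $t_-=t$ otherwise.
\item Set $y^k=z_{t_-}$, $w^k=w_G(y^k)$ and $v^{k+1}=v^k-w^k/L$.
\item Let $x^{k+1}$ be the inertial point $z_1$ or a gradient step from $y^k$, whichever has the smaller value of $G$.
\end{enumerate}
\item \textbf{Output:} $x^n$.
\end{itemize}
\end{algorithm}

The tolerances in $z_t$ and in the gradient step are needed only in Section~\ref{sec:composite}. Elsewhere one may take $z_t=x^k+tv^k$ and the step $y^k-w^k/L$.

\begin{lemma}\label{lem:run}
Algorithm~\ref{alg:run} satisfies $G(x^{k+1})\le G(y^k)\le G(x^k)$ for all $k$. If $G(x^n)\ge G(x)-\eta$ for some $\eta>0$, then \ref{H1}--\ref{H3} hold with $s=G(x)$ and $a=110$.
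\end{lemma}

\begin{proof}
We have $\psi(0)\le\psi(1)$, and the bisection preserves the inequalities $\psi(t_-)\le\psi(0)$ and $\psi(t_-)\le\psi(t_+)$. The first one gives $G(y^k)\le G(x^k)$. By \eqref{eq:step} and Step 4, it follows that $G(x^{k+1})\le G(y^k)$ and
\[
D_k:=G(x^k)-G(x^{k+1})\ge\max\{m_k,\ |w^k|^2/(4L)\}.
\]
This proves the first assertion and \ref{H1}.

At the end of the bisection, $\frac1{2n}<t_+-t_-\le\frac1n$. Hence $z_{t_+}-z_{t_-}=(t_+-t_-)(v^k+\zeta)$ with $|\zeta|\le|v^k|/n$. We insert \eqref{eq:upper} at $y^k$ into $\psi(t_-)\le\psi(t_+)$ and divide by $t_+-t_-$, which gives
\[
0\le\scal{w^k}{v^k+\zeta}+m_k+\frac L{2n}|v^k+\zeta|^2.
\]
Consequently,
\[
-2\scal{w^k}{v^k}\le2m_k+\frac2n|w^k||v^k|+\frac{4L}n|v^k|^2\le2m_k+\frac{|w^k|^2}L+\frac{5L}n|v^k|^2,
\]
and therefore
\[
L|v^{k+1}|^2=L|v^k|^2-2\scal{w^k}{v^k}+\frac{|w^k|^2}L\le\Big(1+\frac5n\Big)L|v^k|^2+10D_k.
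\]
As $\sum_kD_k\le\eta$ and $10e^5<40^2$, we obtain $|v^k|\le40\sqrt{\eta/L}$ for $k\le n$. This gives \ref{H2}, because $w^0+\dots+w^k=-Lv^{k+1}$. Finally, $|w^k|/L\le2\sqrt{\eta/L}$, so that
\begin{align*}
|y^{k+1}-y^k|&\le|y^{k+1}-x^{k+1}|+|x^{k+1}-y^k|\\
&\le\tfrac54|v^{k+1}|+\tfrac32\max\{|v^k|,|w^k|/L\}\le110\sqrt{\eta/L}.\qedhere
\end{align*}
\end{proof}

\subsection{Nested Restarts}

Two obstacles remain. Theorem~\ref{thm:stall} requires the run to stay in a ball, and the exceptional levels need not be critical values, so the method has to get past them. A quadratic term centered at the starting point provides the ball. When a run stalls, the method calls itself with a much smaller target decrease. Few such calls occur, since there are few exceptional levels.

Quadratic regularization of this kind is common \cite{PLDMH18}, and it is nested in \cite{AllenZhu18}. In those works its purpose is to create strong convexity. Here the regularized functions remain non-convex in general.

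\begin{algorithm}[$\Descend(F,L,x,\eps,\delta)$]\label{alg:descend}\
\begin{itemize}
\item \textbf{Input:} An $L$-semi-concave function $F$, a point $x$, and $\eps,\delta>0$. Let $\kappa=L\delta/\eps^2$. Call a point $y$ \emph{acceptable} if
\[
|w_F(y)|\le\eps\qquad\text{or}\qquad F(y)\le F(x)-\delta.
\]
\item \textbf{Initialization:} If $x$ is acceptable, return $x$. If $\kappa\le\frac14$, return a gradient step from $x$. Otherwise set
\[
G=F+\frac{\eps^2}{16\delta}\,|\cdot-x|^2,\qquad y=x,\qquad i=1.
\]
\item \textbf{Repeat:}
\begin{enumerate}
\item Compute $y'=\Run\big(G,2L,y,\lceil\sqrt{32\kappa i^5}\,\rceil\big)$. If one of the points $y^k$ of this run is acceptable, return it.
\item If $G(y')\le G(y)-\delta/i^5$, set $y=y'$. Otherwise the run has \emph{stalled}: set
\[
y=\Descend\big(G,\,2L,\,y',\,\eps/2,\,\delta/(128\,i^4)\big)
\]
and increase $i$ by one.
\item If $y$ is acceptable, return it.
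\end{enumerate}
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop:descend}
Let $F\in\mathcal G$ be $L$-semi-concave. Then Algorithm~\ref{alg:descend} terminates and returns an acceptable point $x^+$ with $F(x^+)\le F(x)$. If $\kappa>\frac14$, then
\begin{equation}\label{eq:move}
|x^+-x|\le\frac4\eps\sqrt{\delta\,\big(F(x)-F(x^+)\big)},
\end{equation}
and the algorithm uses at most $C\sqrt\kappa\,\ell(\kappa)^9$ gradients, recursive calls included. The length $n$ of each run satisfies $\log n\le C\log(e+\kappa)$.
\end{proposition}

\begin{proof}
If $\kappa\le\frac14$, the claim follows from \eqref{eq:step}, and one gradient is used. Let $\kappa>\frac14$. Then $\eps^2/(8\delta)<L$, so $G\in\mathcal G$ is $2L$-semi-concave. The recursive call with index $i$ has the parameter $\kappa_i=\kappa/(16i^4)$. By induction on $\lceil\log_{16}(4\kappa)\rceil$, we may assume that the proposition holds for all recursive calls.

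\emph{Step 1: Localization.} By Lemma~\ref{lem:run} and the induction hypothesis, $G(y)$ never increases, and every point $z$ that is tested for acceptability satisfies $G(z)\le G(x)=F(x)$. This means that
\[
\frac{\eps^2}{16\delta}|z-x|^2\le F(x)-F(z),
\]
which gives $F(x^+)\le F(x)$ and \eqref{eq:move} for the returned point. If $z$ is not acceptable, then it follows that
\begin{equation}\label{eq:loc}
|z-x|<R:=\frac{4\delta}\eps,\qquad|w_G(z)|>\eps-\frac{\eps^2}{8\delta}R=\frac\eps2,\qquad G(z)\ge F(z)>G(x)-\delta.
\end{equation}

\emph{Step 2: The number of stalls.} Let $K'$ be the constant of Theorem~\ref{thm:stall} for $a=110$, and let $I$ be the least positive integer with
\begin{equation}\label{eq:I}
I>4096\,K'\,\ell\big(\sqrt{32\kappa I^5}\,\big).
\end{equation}
In both cases of \eqref{eq:ell}, we have $I\le C\ell(\kappa)$. Apply Theorem~\ref{thm:stall} to $G$, the ball $B_R(x)$, the constant $2L$, and $\eta=\delta/I^5$. Then $T=R\sqrt{2L/\eta}=\sqrt{32\kappa I^5}$.

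Suppose that stalls occur for all indices $i=I,\dots,2I$, and let $s_i$ be the value $G(y)$ at the start of the stalled run with index $i$. This run has length at least $T$ and decreases $G$ by less than $\eta$. None of its points $y^k$ is acceptable, so they lie in $B_R(x)$. By Lemma~\ref{lem:run} and Theorem~\ref{thm:stall}, $\dist(s_i,\Sigma)<K'\ell(T)\eta$. As $\Sigma$ has at most $K'<I$ points, there are $i<j$ in $\{I,\dots,2I\}$ with
\[
|s_i-s_j|<2K'\ell(T)\frac\delta{I^5}<\frac\delta{2048\,I^4},
\]
where we used \eqref{eq:I}. On the other hand, the output of the recursive call with index $i$ is not acceptable, because the algorithm continues. By \eqref{eq:loc}, it is not $\frac\eps2$-stationary for $G$. So this call has achieved its target decrease, and
\[
s_i-s_j\ge\frac\delta{128\,i^4}\ge\frac\delta{2048\,I^4}.
\]
This contradiction shows that the index $i$ never exceeds $2I$.

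\emph{Step 3: The cost.} Every run with index $i$, except the last one, decreases $G(y)$ by at least $\delta/i^5$ and ends at a point that is not acceptable. By the last inequality in \eqref{eq:loc}, there are at most $i^5$ runs with index $i$. Hence the algorithm terminates. Its own runs and tests, together with the recursive calls for which $\kappa_i\le\frac14$, use at most
\[
1+\sum_{i=1}^{2I}\Big(i^5\big(\sqrt{32\kappa i^5}+2\big)+1\Big)\le A\sqrt\kappa\,\ell(\kappa)^9
\]
gradients, where $A$ depends only on $K'$. We have $\sum_i\sqrt{\kappa_i}\le\frac{\pi^2}{24}\sqrt\kappa\le\frac12\sqrt\kappa$. So if each call with $\kappa_i>\frac14$ uses at most $2A\sqrt{\kappa_i}\,\ell(\kappa_i)^9$ gradients, then the total is at most $2A\sqrt\kappa\,\ell(\kappa)^9$. This closes the induction. The bound on $\log n$ follows from $i\le2I$ and $\kappa_i\le\kappa$.
\end{proof}

The recursion has depth $O(\log(e+\kappa))$, and each level stores a bounded number of vectors. No matrices are formed.

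\subsection{Complexity Bounds}

The optimality gap need not be known, since the target decrease can be increased geometrically.

\begin{algorithm}[restarted inertial method]\label{alg:main}\
\begin{itemize}
\item \textbf{Input:} An $L$-semi-concave function $h$, a point $x=x^0$, and $\eps>0$.
\item \textbf{Iterations} ($j\ge0$): If $|w_h(x)|\le\eps$, return $x$. Otherwise replace $x$ by $\Descend(h,L,x,\eps,4^j\eps^2/L)$.
\end{itemize}
\end{algorithm}

\begin{theorem}[global complexity]\label{thm:main}
For every definable family $\mathcal H$ of functions $\R^N\to\R$, there is a constant $C$ with the following property. Let $h\in\mathcal H$ be $L$-semi-concave and bounded below, let $x^0\in\R^N$ and $\eps>0$, and set $\Delta=h(x^0)-\inf h$. Then Algorithm~\ref{alg:main} returns a point $\bar x$ with
\[
|w_h(\bar x)|\le\eps,\qquad h(\bar x)\le h(x^0),\qquad|\bar x-x^0|\le16\Delta/\eps,
\]
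and the number of gradients that it uses is at most
\[
C\Big(1+\frac{\sqrt{L\Delta}}\eps\Big)\,\ell\Big(\frac{L\Delta}{\eps^2}\Big)^9.
\]
The last factor equals $1$ in a polynomially bounded structure, and hence can be omitted for every semi-algebraic family.
\end{theorem}

\begin{proof}
Let $\kappa=L\Delta/\eps^2$. We may assume that $|w_h(x^0)|>\eps$, so that $\kappa>\frac12$ by \eqref{eq:step}. The call with index $j$ has the parameter $4^j$. Unless it is the last one, it decreases $h$ by at least $4^j\eps^2/L$, which forces $4^j\le\kappa$. So there is a last call, and its index $J$ satisfies $2^J\le2\sqrt\kappa$. By Proposition~\ref{prop:descend}, the number of gradients is at most $C\sum_{j\le J}2^j\ell(4^j)^9\le C\sqrt\kappa\,\ell(\kappa)^9$. By \eqref{eq:move},
\[
|\bar x-x^0|\le\sum_{j\le J}4\cdot2^j\sqrt{\Delta/L}\le16\sqrt\kappa\,\sqrt{\Delta/L}=16\Delta/\eps.\qedhere
\]
\end{proof}

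\begin{theorem}[bounded sublevel set]\label{thm:diam}
Let $h\in\mathcal H$ be $L$-semi-concave, and let $X=\{x:h(x)\le h(x^0)\}$ have diameter at most $R$, where $R>0$. Set $\eps_j=2^{-j}LR$. Given $\eps>0$, let $J\ge0$ be the least integer with $\eps_J\le\eps$. Starting from $x=x^0$ and $j=0$, repeat the following step:
\begin{quote}
Replace $x$ by $\Descend(h,L,x,\eps_j,\eps_jR)$. Increase $j$ by one if $|w_h(x)|\le\eps_j$, and decrease $j$ by one otherwise.
\end{quote}
Then $j$ stays non-negative and reaches $J+1$, at an $\eps$-stationary point of $X$, after at most $C(1+\sqrt{LR/\eps})\,\ell(LR/\eps)^9$ gradients.
\end{theorem}

\begin{proof}
The point $x$ stays in $X$. Call a step a \emph{success} if it increases $j$, and a \emph{failure} otherwise. For $x\in X$, also $x-w_h(x)/L\in X$, so $|w_h(x)|\le\eps_0$. Thus there is no failure with index $0$.

Fix $j\le J$, and take $\Sigma$ from Theorem~\ref{thm:field} for $h$, the ball $B_R(x^0)$, $d=2K\eps_jR$ and $r=R$. If $x\in X$ and $\dist(h(x),\Sigma)\ge d$, then \eqref{eq:field} with $s=h(x)$ gives $|w_h(x)|\ge d/(KR)>\eps_j$. (This is a quantitative Sard property of the kind introduced in \cite{Yomdin83}.) So the values of $h$ after the successes with index $j$ lie in at most $K$ intervals of length $4K\eps_jR$. Between two such successes there is a failure with index $j+1$, which decreases $h$ by at least $\eps_jR/2$. Hence there are at most $K(8K+1)$ successes with index $j$.

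There are no more failures with index $j\ge1$ than successes with index $j-1$. So each index is used at most $2K(8K+1)$ times. A step with index $j$ has the parameter $\kappa=2^j$. By Proposition~\ref{prop:descend}, the total cost is at most $C\sum_{j\le J}2^{j/2}\ell(2^j)^9$, and $2^J\le\max\{1,2LR/\eps\}$.
\end{proof}

The next result is a quantitative counterpart of the local attraction in \cite{Ochs18}, for the KL exponent $\frac12$. The radius of the neighborhood does not depend on the family, the minimizers need not be isolated, and the method does not use $\mu$.

\begin{theorem}[accelerated linear convergence]\label{thm:PL}
Let $h\in\mathcal H$ be $L$-semi-concave and bounded below, let $\Delta=h(x^0)-\inf h$ and $0<\mu\le L$, and let $B$ be the closed ball of radius $100\sqrt{\Delta/\mu}$ around $x^0$. Suppose that
\begin{equation}\label{eq:PL}
|w_h(x)|^2\ge2\mu\,\big(h(x)-\inf h\big)\qquad\text{for all }x\in B\text{ with }h(x)\le h(x^0).
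\end{equation}
Let $x^{j+1}$ be the output of Algorithm~\ref{alg:main} started at $x^j$ with $\eps_j=|w_h(x^j)|/2$, and let $x^{j+1}=x^j$ if $\eps_j=0$. Then each such stage uses at most $C\sqrt{L/\mu}\;\ell(L/\mu)^9$ gradients. The sequence $(x^j)$ stays in $B$, has finite length, and converges to a minimizer of $h$. Moreover,
\[
|w_h(x^j)|\le2^{-j}|w_h(x^0)|,\qquad h(x^j)-\inf h\le4^{-j}\,\frac L\mu\,\Delta.
\]
\end{theorem}

\begin{proof}
By construction, $\eps_{j+1}\le\eps_j/2$. Suppose that $x^0,\dots,x^j\in B$. By \eqref{eq:PL}, $\Delta_i:=h(x^i)-\inf h\le\min\{\Delta,2\eps_i^2/\mu\}$ for $i\le j$. If $\eps_i>0$, then $L\Delta_i/\eps_i^2\le2L/\mu$, and Theorem~\ref{thm:main} gives the bound on the cost as well as
\[
|x^{i+1}-x^i|\le16\min\{\Delta/\eps_i,\ 2\eps_i/\mu\}.
\]
We use the first term of the minimum if $\eps_i\ge\sqrt{\mu\Delta/2}$, and the second term otherwise. Each of the two groups of terms is dominated by a geometric series with sum $2\sqrt{2\Delta/\mu}$. Therefore
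\[
\sum_{i\le j}|x^{i+1}-x^i|\le64\sqrt{2\Delta/\mu}\le100\sqrt{\Delta/\mu},
\]
and $x^{j+1}\in B$. By induction, the sequence stays in $B$ and has finite length. The estimate for the values follows from \eqref{eq:PL} and $|w_h(x^0)|^2\le2L\Delta$, see \eqref{eq:step}. By continuity, the limit is a minimizer.
\end{proof}

\begin{remark}[function values]\label{rem:values}
An iteration of Algorithm~\ref{alg:run} uses one gradient and $O(\log(2n))$ function values. By the last assertion of Proposition~\ref{prop:descend}, the number of function values in Theorems~\ref{thm:main}--\ref{thm:PL} is at most $C\log(e+\kappa)$ times the stated bound, where $\kappa$ is the argument of $\ell$ in that bound.
\end{remark}

\begin{remark}[comparison with the classical step size rule]
Definability alone does not make the standard methods fast. Consider the semi-algebraic family of Huber functions on $\R$, with $h(x)=Lx^2/2$ for $|x|\le2\eps/L$ and $h(x)=2\eps|x|-2\eps^2/L$ otherwise. If $h(x^0)=\Delta\ge4\eps^2/L$, then every $\eps$-stationary point has distance at least $\Delta/(4\eps)$ from $x^0$. Start the Heavy-ball method at rest, with inertia $\beta\in[0,1[$ and step size $\alpha<2(1-\beta)/L$ as in \cite{OCBP14,Ochs18}. Its steps have length at most $2\eps\alpha/(1-\beta)<4\eps/L$, so it needs at least $L\Delta/(16\eps^2)$ iterations. With arbitrary $\beta_k\in[0,1]$ and $\alpha_k=O(1/L)$, the $k$-th step has length $O(k\eps/L)$. So no such schedule improves on the order $\sqrt{L\Delta}/\eps$.
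\end{remark}

\section{Inertial Proximal and Projection Methods}\label{sec:prox}

We now turn to the problems that are treated in \cite{Ochs18}. For $g\colon\R^N\to\R\cup\{+\infty\}$ and $\lambda>0$, the Moreau envelope is
\[
e_\lambda g(x):=\inf_p\ g(p)+\frac1{2\lambda}|p-x|^2,
\]
and the proximal mapping $P_\lambda g(x)$ is the set of minimizers. Suppose that $g$ is proper and that $P_\lambda g$ has non-empty values. As an infimum of quadratics with Hessian $\lambda^{-1}\mathrm{Id}$, the envelope is $\lambda^{-1}$-semi-concave, and
\begin{equation}\label{eq:moreau}
\frac{x-p}\lambda\in\partial^+e_\lambda g(x)\cap\rpartial g(p)\qquad\text{for all }p\in P_\lambda g(x).
\end{equation}
In \cite{Ochs18}, prox-regularity serves to make the gradient of the envelope locally Lipschitz. Section~\ref{sec:method} uses only the one-sided inequality \eqref{eq:upper}, so we can do without it. The real-valued envelopes of a definable family form a definable family, with $\lambda$ as a further parameter. Below, $C$ depends only on the families, and on the number $M$, that are fixed in each statement.

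\subsection{Sums of Moreau Envelopes}

\begin{proposition}[inertial averaged proximal minimization]\label{prop:avg}
Fix $M$ and a definable family of functions $\R^N\to\R\cup\{+\infty\}$. Let $f_1,\dots,f_M$ be members that are proper, lower semi-continuous and bounded below, and let $h=\frac1M\sum_ie_\lambda f_i$ with $\lambda>0$. Given $x^0$ and $\eps>0$, set $\kappa=(h(x^0)-\inf h)/(\lambda\eps^2)$. Then Algorithm~\ref{alg:main} finds a point $x$ and points $p_i\in P_\lambda f_i(x)$ with
\[
h(x)\le h(x^0)\qquad\text{and}\qquad\Big|x-\frac1M\sum_{i=1}^Mp_i\Big|\le\lambda\eps,
\]
using at most $C(1+\sqrt\kappa)\,\ell(\kappa)^9\log(e+\kappa)$ evaluations of each $f_i$ and $P_\lambda f_i$.
\end{proposition}

\begin{proof}
By \eqref{eq:moreau}, we may take $L=1/\lambda$ and $w_h(x)=(x-\frac1M\sum_ip_i)/\lambda$. The points $p_i$ and the values $f_i(p_i)$ also determine $h(x)$. The claim follows from Theorem~\ref{thm:main} and Remark~\ref{rem:values}.
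\end{proof}

\subsection{The Problem Class of iPiano}\label{sec:composite}

A composite problem becomes semi-concave after a change of variables. The function $\Phi$ below is the envelope of Themelis, Hermans and Patrinos \cite{THP20}. It is a reparametrization of the forward--backward envelope \cite{STP17}.

\begin{proposition}[inertial forward--backward splitting]\label{prop:composite}
Fix two definable families. Let $f$ be a member of the first with an $L$-Lipschitz gradient on $\R^N$, and let $g$ be a proper lower semi-continuous member of the second. Suppose that $h=f+g$ is bounded below and that $\Delta=h(x^0)-\inf h$ is finite. Let $\lambda=1/(2L)$, and count the evaluations of $f$, $\nabla f$, $g$ and $P_\lambda g$.
\begin{enumerate}[label=(\roman*)]
\item Let $\eps>0$ and $\kappa=L\Delta/\eps^2$. A point $p$ with $h(p)\le h(x^0)$ and $\dist(0,\rpartial h(p))\le\eps$ can be found with at most $C(1+\sqrt\kappa)\,\ell(\kappa)^9\log^2(e+\kappa)$ evaluations.
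\item Let $0<\mu\le L$ and $\kappa=L/\mu$. Suppose that $\dist(0,\rpartial h(p))^2\ge2\mu(h(p)-\inf h)$ whenever $h(p)\le h(x^0)$. Then, for each integer $j\ge1$, a point $p$ with $h(p)-\inf h\le12\kappa\,4^{-j}\Delta$ can be found with at most $Cj\sqrt\kappa\,\ell(\kappa)^9\log^2(e+\kappa)$ evaluations.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $g\ge\inf h-f$ and $\lambda L<1$, the mapping $P_\lambda g$ has non-empty values. The map $U(x):=x-\lambda\nabla f(x)$ is a bijection of $\R^N$ with a $2$-Lipschitz inverse. The function
\[
-e_\lambda(-f)(u)=\max_x\ f(x)-\frac1{2\lambda}|x-u|^2
\]
has the unique maximizer $x=U^{-1}(u)$ and the $2L$-Lipschitz gradient $\nabla f\circ U^{-1}$. Hence
\[
\Phi:=e_\lambda g-e_\lambda(-f)
\]
is $4L$-semi-concave. It belongs to a definable family that is determined by the two given ones. For $u=U(x)$ and $p\in P_\lambda g(u)$, we have
\begin{equation}\label{eq:Phi}
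\Phi(u)=g(p)+f(x)+\scal{\nabla f(x)}{p-x}+L|p-x|^2,\qquad w_\Phi(u):=\frac{x-p}\lambda\in\partial^+\Phi(u).
\end{equation}
The point $p$ minimizes the expression for $\Phi(u)$, so $\Phi(u)\le h(x)$. Moreover, $(u-p)/\lambda+\nabla f(p)=w_\Phi(u)+\nabla f(p)-\nabla f(x)$ belongs to $\rpartial h(p)$ by \eqref{eq:moreau}. With the Lipschitz continuity of $\nabla f$, we obtain
\begin{equation}\label{eq:sandwich}
h(p)\le\Phi(u)\le h(p)+\frac3{8L}|w_\Phi(u)|^2,\qquad\dist(0,\rpartial h(p))\le\frac32|w_\Phi(u)|.
\end{equation}
In particular, $\inf\Phi=\inf h$, and $u^0=U(x^0)$ satisfies $\Phi(u^0)\le h(x^0)$.

We run the method on $\Phi$ from $u^0$, and store each point $u$ together with $x=U^{-1}(u)$. Then \eqref{eq:Phi} gives $\Phi(u)$ and $w_\Phi(u)$ exactly, with one evaluation of each kind. To move from a stored point $u=U(x)$ by a vector $v$, iterate $x_0=x$ and $x_{l+1}=u+v+\lambda\nabla f(x_l)$. Then
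\[
|U(x_l)-(u+v)|=|x_l-x_{l+1}|\le2^{-l}|x_0-x_1|=2^{-l}|v|.
\]
So $U(x_l)$ meets the tolerance of a gradient step for $l=1$, and the tolerance of a point $z_t$ in Algorithm~\ref{alg:run} for $l=\lceil\log_2(4n^2)\rceil$. Each iteration of Algorithm~\ref{alg:run} therefore costs $O(\log^2(2n))$ evaluations, and $\log n$ is bounded in Proposition~\ref{prop:descend}.

Item (i) follows from \eqref{eq:sandwich} and Theorem~\ref{thm:main} with accuracy $2\eps/3$. In Item (ii), \eqref{eq:sandwich} gives
\[
\Phi(u)-\inf\Phi\le\Big(\frac9{8\mu}+\frac3{8L}\Big)|w_\Phi(u)|^2\le\frac3{2\mu}|w_\Phi(u)|^2\qquad\text{whenever }\Phi(u)\le\Phi(u^0).
\]
Thus Theorem~\ref{thm:PL} applies to $\Phi$ with the constants $4L$ and $\mu/3$.
\end{proof}

\subsection{Application: Feasibility Problems}

Let $S_1,\dots,S_M\subset\R^N$ be non-empty closed sets, and let
\[
h(x)=\frac1{2M}\sum_{i=1}^M\dist(x,S_i)^2,\qquad w_h(x)=x-\frac1M\sum_{i=1}^Mp_i,
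\]
where $p_i$ is a projection of $x$ onto $S_i$. Here $L=1$, and the exact gradient step is a step of the averaged projection method. Let $\tau\in\,]0,1]$. We call the sets \emph{$\tau$-transversal} at $x^*\in\bigcap_iS_i$ if
\begin{equation}\label{eq:trans}
\Big|\frac1M\sum_{i=1}^Mv_i\Big|^2\ge\frac{\tau^2}M\sum_{i=1}^M|v_i|^2
\end{equation}
for all limiting normal vectors $v_i$ to $S_i$ at $x^*$. Under this condition, averaged projections converge locally linearly \cite{LLM09}. They need order $\tau^{-2}$ steps to halve the error, already for two lines in the plane.

\begin{proposition}[inertial averaged projections]\label{prop:feas}
Fix $M$ and a definable family of subsets of $\R^N$, and let $S_1,\dots,S_M$ be non-empty closed members.
\begin{enumerate}[label=(\roman*)]
\item For any $x^0$ and $\eps>0$, Algorithm~\ref{alg:main} finds a point $x$ with $h(x)\le h(x^0)$ and $|w_h(x)|\le\eps$ using at most $C(1+\sqrt\kappa)\,\ell(\kappa)^9\log(e+\kappa)$ projections, where $\kappa=h(x^0)/\eps^2$.
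\item Let the sets be $\tau$-transversal at $x^*$, and let $x^0$ be sufficiently close to $x^*$. Then the sequence of Theorem~\ref{thm:PL} converges to a point of $\bigcap_iS_i$. Each stage halves $|w_h|$ and uses at most $C\tau^{-1}\ell(\tau^{-2})^9\log(2/\tau)$ projections.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) is Proposition~\ref{prop:avg} for indicator functions and $\lambda=1$. For Item (ii), we claim that the vectors $v_i=x-p_i$ satisfy \eqref{eq:trans} with $\tau^2/2$ in place of $\tau^2$, for all $x$ in some neighborhood $W$ of $x^*$. Otherwise there are violating points $x\to x^*$. Then $p_i\to x^*$, and $v_i$ is a proximal normal to $S_i$ at $p_i$. After normalizing $(v_1,\dots,v_M)$ and passing to a subsequence, we obtain limiting normals that contradict \eqref{eq:trans}.

Hence $|w_h|^2\ge2\mu h$ on $W$, with $\mu=\tau^2/2$. We have $\inf h=0$ and $h(x^0)\le|x^0-x^*|^2/2$, so the ball of Theorem~\ref{thm:PL} has radius at most $100|x^0-x^*|/\tau$. It lies in $W$ if $x^0$ is close to $x^*$. Theorem~\ref{thm:PL} and Remark~\ref{rem:values} complete the proof.
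\end{proof}

\begin{example}[low-rank solutions of linear systems]
Let $S_1=\{X:\mathcal A(X)=b\}$ be non-empty, and let $S_2$ be the set of matrices of rank at most $r$. This is the problem from the experiment in \cite{Ochs18}, with the rank constraint closed. For fixed sizes, all such pairs form a semi-algebraic family. So Proposition~\ref{prop:feas} holds with $\ell=1$ and with one constant for all data $(\mathcal A,b)$. The iterates may pass by matrices of lower rank, where $S_2$ is in general not prox-regular. As usual for non-convex sets, the stationary point in Item (i) need not be feasible.
\end{example}

\section{Conclusions}

We showed that the members of a definable family have descent fields with uniform Lipschitz-type bounds away from a bounded number of levels. An inertial run can stall only near these levels, and nested restarts cross them at a cost that sums geometrically. For the semi-concave members of a semi-algebraic family, this gives the three gradient complexities of smooth convex optimization, with constants that depend only on the family. Up to polylogarithmic factors, the same holds in any o-minimal structure, and the first and the third bound extend to definable families of composite and feasibility problems.

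The results concern worst-case orders. The numerical constants in Algorithm~\ref{alg:descend} were chosen to keep the proof short, and we have not tested the method numerically. It remains open how $C$ grows with the dimension and the degree of a semi-algebraic family, whether the logarithmic factors are necessary, and whether restarts without nesting suffice.

\end{document}
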